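\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title[Tracy-Widom distribution in the complex plane]{On the general $\beta$ Tracy-Widom distribution in the complex plane: elliptic asymptotics and the lattice of zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{asymptotic analysis, beta ensembles, Tracy-Widom distribution, quantum Painlev\'e equation, Boutroux curve, Calogero-Painlev\'e systems.}
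\subjclass[2020]{60B20, 34M55, 34M60, 30D15, 33E17}

\begin{document}

\begin{abstract}
For $\beta=2$ the Tracy-Widom distribution function is a tau function of the second Painlev\'e equation, and its behavior at complex infinity is known from the isomonodromy theory. For even $\beta$ it is governed by the second Calogero-Painlev\'e system, while for a general $\beta$ no matrix Riemann-Hilbert representation is known. In this work we find the asymptotics of $F_\beta(t)$ as $t\to\infty$ in the complex plane for every fixed $\beta>0$, uniformly in the closed sectors which avoid the four rays $\arg t=\pm\pi/3,\pm2\pi/3$. We show that $F_\beta$ is an entire function of order three. In the sectors around the real axis it has finitely many zeros. In the sectors around the imaginary axis it is given locally, up to a normalizing factor, by a Jacobi theta function with explicit modulus and phases. Its large zeros there are simple and are located by two Bohr-Sommerfeld conditions on the Boutroux curve of Painlev\'e II, with the Planck constants $2/\beta$ and $1$. In place of a Riemann-Hilbert problem we use two linear parabolic equations, the Bloemendal-Vir\'ag equation and its dual. Each of them supplies one period of the theta function.
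\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and Main Result}

\subsection{General beta-ensemble and Calogero-Painlev\'e systems}
Fix $\beta>0$ and put
$$
\kappa=\beta/2 .
$$
The Gaussian $\beta$-ensemble consists of $N$ particles on the line with the joint density
\begin{equation}\label{density}
\frac1{Z_N}\prod_{j<k}|\lambda_j-\lambda_k|^{2\kappa}\prod_j\ee^{-\kappa\lambda_j^2/2}.
\end{equation}
The Tracy-Widom distribution function is the limit
\begin{equation}\label{TWdef}
F_\beta(t)=\lim_{N\to\infty}\mathbb P\bigl(\lambda_{\max}\le2\sqrt N+N^{-1/6}t\bigr),\qquad t\in\R .
\end{equation}
For $\beta=1,2,4$ it is expressed through the Hastings-McLeod solution of Painlev\'e II \cite{TW1,TW2}. For arbitrary $\beta$ we have the following results of J. Ram\'irez, B. Rider and B. Vir\'ag, and of A. Bloemendal and B. Vir\'ag.

\begin{theorem}[{\cite[Theorems 1.1, 1.3]{RRV}, \cite[Theorem 1.7]{BV}}]\label{known}
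The limit \eqref{TWdef} exists, $0<F_\beta<1$ on $\R$, and $\log(1-F_\beta(t))\sim-\frac23\beta t^{3/2}$ as $t\to+\infty$. Almost every path of the diffusion
$$
\dd x_s=(s-x_s^2)\,\dd s+\tfrac2{\sqrt\beta}\,\dd B_s,\qquad x_t=x,
$$
either explodes to $-\infty$ or tends to $+\infty$. The probability $F(x,t)$ that it does not explode satisfies
\begin{equation}\label{bv}
F_t+\kappa^{-1}F_{xx}+(t-x^2)F_x=0,\qquad \lim_{x\to+\infty}F(x,t)=F_\beta(t).
\end{equation}
\end{theorem}

For $\beta=2n$, I. Rumanov \cite{Rum1,Rum2} connected equation \eqref{bv} with the second Calogero-Painlev\'e system of $n$ particles, see also \cite{GIKM}. M. Bertola, M. Cafasso and V. Rubtsov \cite{BCR} found a $2n\times2n$ Lax pair for that system. A. Its and A. Prokhorov \cite{IP} proposed the monodromy data corresponding to $\beta=6$ and computed the asymptotics of the particles as $t\to\pm\infty$. Recently D. Wang and S.-X. Xu \cite{WX} completed this program for all $\beta=2n\ge6$, and they proved for these $\beta$ the tail formulae predicted in \cite{BEMN,BN}. The expansions of $F_\beta$ on the real line for general $\beta$ are treated in the preprints \cite{T1,T2}.

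\subsection{The setting of the asymptotic problem}
The two real tails are a small part of what is known for $\beta=2$. The asymptotic theory of Painlev\'e II, started by P. Boutroux \cite{Bou} and developed by the isomonodromy method in \cite{Nov,Kap,Kit}, describes a solution in all directions of the complex plane, see \cite{FIKN}. The Hastings-McLeod solution has no poles in two sectors around the real axis \cite{HXZ}. In the two remaining sectors it behaves as a modulated elliptic function. Its poles, which are the zeros of $F_2$, form there a slowly varying lattice.

The authors of \cite{IP} point to the complete description in \cite{Kap} as a model for the Calogero-Painlev\'e theory, and they explain how much harder the nonlinear steepest descent becomes for matrices larger than $2\times2$. For a general $\beta$ one does not even have a matrix Riemann-Hilbert problem to start from. To our knowledge, the following problem has not been solved for any $\beta$ other than $1$, $2$ and $4$.

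\smallskip
{\it Find the behavior of $F_\beta(t)$ as $t\to\infty$ in the complex plane, and locate its zeros.}

\subsection{The Boutroux curve and the asymptotics of \texorpdfstring{$F_\beta$}{F}}
Introduce the open sectors
$$
\Sigma_R=\{|\arg t|<\tfrac\pi3\},\qquad \Sigma_U=\{\tfrac\pi3<\arg t<\tfrac{2\pi}3\},\qquad \Sigma_L=\{|\arg(-t)|<\tfrac\pi3\},
$$
and the curve
\begin{equation}\label{curve}
p^2=P(x)=\tfrac14(x^2-t)^2-E .
\end{equation}
The following facts do not involve $\beta$ and are proved in Section \ref{boutroux}. For $t\in\Sigma_U$ there is a unique number $E=E(t)$ such that $P$ has simple zeros and all periods of $p\,\dd x$ are purely imaginary. We put $E(t)=0$ in $\Sigma_R$, $E(t)=t^2/4$ in $\Sigma_L$, and $E(\bar t)=\overline{E(t)}$. This function extends continuously to $\C$, and we define
$$
h(t)=\tfrac13\re\bigl(tE(t)\bigr).
$$
For $t\in\Sigma_U$ the zeros of $P$ form a chain $-b,-a,a,b$, whose neighbors are joined by three arcs along which $p\,\dd x$ is imaginary. Let $\mathfrak a_1$ and $\mathfrak a_2$ be the cycles lying over the arcs $[-a,a]$ and $[a,b]$. Set
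\begin{equation}\label{periods}
\nu_j=\frac1{2\pi\ii}\oint_{\mathfrak a_j}p\,\dd x,\qquad
\Omega_j=\oint_{\mathfrak a_j}\frac{\dd x}{2p},\qquad
H_j=-\oint_{\mathfrak a_j}\frac{(x^2-t)\,\dd x}{4p},
\end{equation}
with the orientations fixed by $\nu_j>0$. These functions of $t$ are homogeneous of degrees $\frac32$, $-\frac12$ and $\frac12$. The map $t\mapsto(\nu_1,\nu_2)$ is one-to-one on $\Sigma_U$, and $\im(\Omega_2/\Omega_1)>0$.

The parameter $\beta$ enters through the modulus and the two phases
$$
B=\frac{\Omega_2}{\kappa\Omega_1},\qquad X=\bigl\{\kappa(\nu_1+\tfrac12)\bigr\},\qquad Y=\bigl\{\nu_2+\tfrac12\bigr\},
$$
where $\{\cdot\}$ is the fractional part. With $\vartheta_1(u|B)=2\sum_{k\ge0}(-1)^k\ee^{\ii\pi B(k+1/2)^2}\sin(2k+1)u$ we define
\begin{equation}\label{Theta}
\Theta_t(s)=\exp\Bigl(\frac{\kappa H_1s^2}{2\Omega_1}+\frac{2\pi\ii Xs}{\Omega_1}\Bigr)\,
\vartheta_1\Bigl(\pi\Bigl(\frac s{\Omega_1}+XB-Y\Bigr)\Big|B\Bigr).
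\end{equation}
{\it The main result} of the paper is the following theorem.

\begin{theorem}\label{main}
Let $\beta>0$ be fixed. In {\rm(2)--(4)}, $t\to\infty$, and the estimates are uniform in every closed subsector of the indicated sector.
\begin{enumerate}
\item $F_\beta$ extends to an entire function of order three and finite type, and
$$
R^{-3}\log|F_\beta(Rt)|\to\tfrac\beta2\,h(t)\quad\text{in }L^1_{\rm loc}(\C),\qquad R\to+\infty .
$$
\item In $\Sigma_R$,
$$
|1-F_\beta(t)|\le\exp\Bigl(-\tfrac23\beta\re t^{3/2}+o(|t|^{3/2})\Bigr).
$$
\item In $\Sigma_L$, $F_\beta(t)\ne0$ for large $|t|$, and
$$
\frac{F_\beta'(t)}{F_\beta(t)}=\frac{\beta t^2}8+\Bigl(1-\frac\beta2\Bigr)\sqrt{-\frac t2}+o(|t|^{1/2}).
$$
\item In $\Sigma_U$ there is a factor $C(t)$ with $\log|C(t)|=\frac\beta2h(t)+o(|t|^{3/2})$ such that
\begin{equation}\label{elliptic}
F_\beta(t+s)=C(t)\,\ee^{\kappa E(t)s}\bigl(\Theta_t(s)+o(1)\bigr),
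\end{equation}
uniformly for $|t|^{1/2}s$ in any bounded subset of $\C$.
\end{enumerate}
\end{theorem}

The lower sector is covered by the symmetry $F_\beta(\bar t)=\overline{F_\beta(t)}$. The factor $C(t)$ drops out of the logarithmic derivative. As long as $(X,Y)$ stays away from $\Z^2$, formula \eqref{elliptic} gives
\begin{equation}\label{logder}
\frac{F'_\beta(t)}{F_\beta(t)}=\kappa E(t)+\frac\pi{\Omega_1}\Bigl(2\ii X+\frac{\vartheta_1'}{\vartheta_1}\bigl(\pi(XB-Y)\big|B\bigr)\Bigr)+o(|t|^{1/2}).
\end{equation}
The theorem also locates the zeros.

\begin{corollary}\label{zeros}
Let $\beta>0$ be fixed. Every closed subsector of $\Sigma_R$ or $\Sigma_L$ contains finitely many zeros of $F_\beta$. Let $t_{m,k}\in\Sigma_U$ be the solutions of
\begin{equation}\label{BS}
\nu_1(t)=\frac2\beta\,m-\frac12,\qquad \nu_2(t)=k-\frac12,\qquad m,k\in\Z .
\end{equation}
In a closed subsector of $\Sigma_U$, every large zero of $F_\beta$ is simple and has the form $t_{m,k}+o(|t_{m,k}|^{-1/2})$, and to every large $t_{m,k}$ there corresponds exactly one zero of this form. The number of all zeros in $|t|<R$ is $(\beta\mathcal A+o(1))R^3$, where $\mathcal A$ is the area of the image of $\Sigma_U\cap\{|t|<1\}$ under $(\nu_1,\nu_2)$.
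\end{corollary}

Thus the Boutroux curve of the classical Painlev\'e equation governs $F_\beta$ for all $\beta$, rational or not. A change of $\beta$ rescales one of the two periods of the lattice of zeros and leaves the other one as it is.

\begin{remark}
Let $n\ge3$, and let $x_1,\dots,x_n$ be the solution of the second Calogero-Painlev\'e system with the monodromy data of \cite{WX}, which extend those of \cite{IP}. If $H$ is its Hamiltonian, then by \cite[Theorem 1.2]{WX}
$$
H-\frac{nt^2}8+\frac12\sum_kx_k=\frac{\dd}{\dd t}\log F_{2n}(-2^{-1/3}t).
$$
Hence \eqref{logder} and \eqref{BS} give the elliptic asymptotics and the poles of this Calogero-Painlev\'e function, with no steepest descent analysis of the $2n\times2n$ problem.
\end{remark}

Let us describe the proof. Equation \eqref{bv} has a solution which is recessive in two directions of the $x$-plane and has the coefficient $F_\beta$ in one of them. We show that the same is true, with another pair of directions, for a second equation of the same type. It comes from the mean characteristic polynomial of the ensemble. Next, we touch the graph of $\log|F_\beta|$ from above by a paraboloid. Near the touching point $\partial_t$ acts to the leading order as multiplication by a number, and both equations admit a WKB analysis in $x$. Each of the two connection problems then gives one real condition on this number and one quasi-periodicity relation for the local limit of $F_\beta$. The two conditions are the Boutroux equations, and the two relations determine the theta function.

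Several ingredients have earlier sources. The two equations are the Belavin-Polyakov-Zamolodchikov equations for the two degenerate fields of level two; see \cite{Rum3} for their role in $\beta$-ensembles and \cite{FR} for differential systems of the type \eqref{ck}. A pair of Bohr-Sommerfeld conditions was used by D. Masoero \cite{M} for the poles of the tritronqu\'ee solution of Painlev\'e I. Theta functions appear in the multi-cut asymptotics of matrix models with real potentials \cite{BDE,BG}. Touching by paraboloids is a standard device of the theory of viscosity solutions \cite{CIL}.

The following questions are not addressed here.
\begin{itemize}
\item To describe the transition across the four rays $\arg t=\pm\frac\pi3,\pm\frac{2\pi}3$. There we prove only part (1) of Theorem \ref{main}.
\item To obtain a rate for the error in \eqref{elliptic} and to evaluate $C(t)$ up to a factor $1+o(1)$.
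\end{itemize}

\subsection{Plan of the paper}
In Section \ref{wkb} we develop the WKB analysis of the two equations. In Section \ref{two} we show that $F_\beta$ solves a connection problem for each of them. Section \ref{boutroux} is devoted to the curve \eqref{curve}. Part (1) of Theorem \ref{main} is proved in Section \ref{leading}, part (4) and Corollary \ref{zeros} in Section \ref{ell}, and parts (2) and (3) in Section \ref{real}. Three auxiliary facts on parabolic equations are proved in Appendix \ref{app}.

\section{Quantum Painlev\'e equation and its recessive solutions}\label{wkb}

\subsection{Recessive solutions}
We consider the equation
\begin{equation}\label{qp}
\omega F_t+F_{xx}+\mu(t-x^2)F_x=0,\qquad \omega=\mu^2/\kappa,\qquad \mu\in\{\kappa,1\}.
\end{equation}
For $\mu=\kappa$ this is \eqref{bv}. For $\mu=1$ we call it the dual equation. The substitution $F=\ee^{\mu\theta/2}\psi$ with $\theta=x^3/3-xt$ brings it to the form
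\begin{equation}\label{schr}
\psi_{xx}=\Bigl(\frac{\mu^2}4(x^2-t)^2+\mu\Bigl(\frac\omega2-1\Bigr)x\Bigr)\psi-\omega\psi_t .
\end{equation}
Denote by $L_j$, $j\in\Z/6\Z$, the ray $\arg x=j\pi/3$, and put
$$
e_+=\ee^{-\mu\theta/2},\qquad e_-=\ee^{\mu\theta/2}x^{\omega-2}.
$$
Let $\sigma=(-1)^j$. We say that a solution $\psi$ is {\it recessive on $L_j$ with the coefficient $\Phi(t)$} if $\psi/e_\sigma\to\Phi(t)$ as $x\to\infty$ along $L_j$, locally uniformly in $t$. The next proposition is proved in Appendix \ref{app}.

\begin{proposition}\label{parab}
Let $D\subset\C$ be open.
\begin{enumerate}
\item[(a)] A classical solution of \eqref{schr}, defined for $x$ on a smooth arc and holomorphic in $t\in D$, extends holomorphically to $\C\times D$.
\item[(b)] A solution on $\C\times D$ which is bounded on $L_j$, locally uniformly in $t$, is recessive on $L_j$. If $D=\C$ and $j=0$, its coefficient satisfies
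$$
|\Phi(t)|\le\ee^{C(1+|t|)^2}\sup_{x\ge0,\ 0\le s\le1}|\psi(x,t+s)| .
$$
\item[(c)] Let either $\Gamma=\R$ and $t=t_1-s$, or let $\Gamma$ be the curve $L_4\cup L_2$ with its corner smoothly and convexly rounded and $t=t_1+s$. Suppose that $\psi$ solves \eqref{schr} on $\Gamma$ for $0\le s\le s_0$, and that $\psi,\psi_x,\psi_{xx},\psi_t$ decay faster than any power of $x$, uniformly in $s$. Then $\psi$ extends to a solution holomorphic in the cone $|\arg s|<\pi/24$, and
$$
\sup_{x\in\Gamma}|\psi(x,t)|\le C|s|^{-1/2}\ee^{C(1+|t_1|+|s|)^2|s|}\,\|\psi(\cdot,t_1)\|_{L^2(\Gamma)} .
$$
\end{enumerate}
\end{proposition}

\subsection{Preliminary transformations}
Take sequences $R_n\to+\infty$ and $(t_n,E_n)\to(t_*,E_*)$, and make the change of variables
\begin{equation}\label{scaling}
\varepsilon=R_n^{-3/2},\qquad x=R_n^{1/2}\xi,\qquad t=R_n(t_n+\varepsilon\tau).
\end{equation}
We say that an entire function $\Phi$ has the {\it profile} $f$ along this sequence if, for some constants $C_n\neq0$,
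$$
f_n(\tau)=C_n^{-1}\ee^{-\kappa E_n\tau/\varepsilon}\,\Phi(t)\to f(\tau)
$$
locally uniformly in $\C$.

Let $p^2=\frac14(\xi^2-t_n)^2-E_n$, and let $p_*$ be the limit of $p$. A piecewise smooth path is called {\it progressive} if it avoids the zeros of $p_*$ and $\re(p_*\dd\xi)>0$ along it for a continuous branch of $p_*$. Its infinite ends are always taken along the rays $L_j$. An end which has a direction inside $|\arg\xi-j\pi/3|<\pi/6$ can be bent, far away, onto $L_j$. Far out on an initial ray $L_j$ we have $p\sim-\sigma\xi^2/2$, $\sigma=(-1)^j$.

Along a progressive path which starts on $L_j$ we define $\zeta,z,\eta,\gamma$ by
\begin{equation}\label{abel}
\dd\zeta=p\,\dd\xi,\qquad \dd z=\frac{\dd\xi}{2p},\qquad \dd\eta=-\frac{\xi^2-t_n}2\,\dd z,\qquad
\dd\gamma=\Bigl(\bigl(\tfrac\omega2-1\bigr)\xi-\omega\eta\Bigr)\dd z .
\end{equation}
We require that $z$, $\zeta+\frac\sigma2(\xi^3/3-t_n\xi)$ and $\eta-\frac\sigma2\xi$ tend to zero at the initial end. Then $\eta=\partial\zeta/\partial t_n$ and $z=-\partial\zeta/\partial E_n$. Put
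$$
S=\frac{\mu\zeta}\varepsilon+\mu\tau\eta-\frac12\log p+\gamma .
$$
At the initial end $\dd\gamma\sim\dd\xi/\xi$ if $\sigma=1$ and $\dd\gamma\sim(\omega-1)\dd\xi/\xi$ if $\sigma=-1$. It follows that $\ee^S/e_\sigma$ has a nonzero limit there, which does not depend on $\tau$. We choose the constant in $\gamma$ so that this limit is $1$.

\subsection{WKB approximation}
\begin{proposition}\label{WKB}
Let $\psi$ be an entire solution of \eqref{schr} which is recessive on $L_j$, and let its coefficient have the profile $f$. Then, on every progressive path $\Gamma$ which starts on $L_j$,
\begin{equation}\label{wkbform}
\psi=C_n\,\ee^{\kappa E_n\tau/\varepsilon+S}\Bigl(f\bigl(\tau-\tfrac\mu\kappa z\bigr)+o(1)\Bigr).
\end{equation}
The error is uniform on $\Gamma$, for bounded $\tau$, and over compact families of paths.
\end{proposition}

\begin{proof}
We follow the classical argument for ordinary differential equations \cite[Chapter 6]{O} and treat $\partial_\tau$ by Cauchy estimates on shrinking discs. Primes denote $\partial_\xi$. In the new variables \eqref{schr} reads
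$$
\varepsilon^2\psi''=\Bigl(\frac{\mu^2}4(\xi^2-t_n-\varepsilon\tau)^2+\varepsilon\mu\bigl(\tfrac\omega2-1\bigr)\xi\Bigr)\psi-\varepsilon\omega\psi_\tau .
$$
Write $\psi=C_n\ee^{\kappa E_n\tau/\varepsilon+S}u$ and $S'=\mu p/\varepsilon+r$. By \eqref{abel} the terms of orders $1$ and $\varepsilon$ in the coefficient of $u$ cancel, and we get
$$
\varepsilon(u''+2S'u')=\mathcal Mu,\qquad \mathcal M=-\omega\partial_\tau+\varepsilon\bigl(\tfrac14\mu^2\tau^2-r'-r^2\bigr).
$$
The functions $r$ and $r'$ are bounded on $\Gamma$ for bounded $\tau$. At the initial end $u\to f_n$. Therefore $\ee^{2S}u'$ has a limit there, and this limit is zero because $u$ is bounded. Two integrations along $\Gamma$ give
\begin{equation}\label{volterra}
u(\xi)=f_n+\int^\xi\mathcal K(\xi,y)\,\mathcal Mu(y)\,\dd y,\qquad
\mathcal K(\xi,y)=\frac1\varepsilon\int_y^\xi\ee^{2S(y)-2S(y')}\dd y' .
\end{equation}
On any fixed disc in $\tau$ and for large $n$, we have $\re\dd S\ge c\,\varepsilon^{-1}(1+|\xi|^2)|\dd\xi|$ on $\Gamma$, with $c>0$ independent of the disc. Hence $|\mathcal K(\xi,y)|\le C/(1+|y|^2)$. Let $\ell$ be the integral of this bound over $\Gamma$.

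We iterate \eqref{volterra} and lose $\delta/k$ of the radius at each of the $k$ applications of $\partial_\tau$. The $k$-th term of the Neumann series is then bounded on $|\tau|\le\rho$ by
\begin{equation}\label{neumann}
\frac{\ell^k}{k!}\Bigl(\frac{\omega k}\delta+C\Bigr)^k\sup_{|\tau|\le\rho+\delta}|f_n| .
\end{equation}
The remainder satisfies the same bound with $u$ in place of $f_n$, on the part of $\Gamma$ preceding any given point. For $\delta>\ee\omega\ell$ the series thus converges to $u$, uniformly in $n$ and $\xi$. Finally, $\mathcal K(\xi,y)\to1/(2\mu p_*(y))$ in $L^1(\dd y)$, uniformly in $\xi$. So the $k$-th term tends to $(-\omega z/\mu)^kf^{(k)}(\tau)/k!$. Since $\omega/\mu=\mu/\kappa$, this proves \eqref{wkbform}.
\end{proof}

\begin{corollary}\label{rec}
\begin{enumerate}
\item[(a)] For every entire $\Phi$ there is an entire solution which is recessive on $L_j$ with the coefficient $\Phi$. A solution on $\C\times D$ which is recessive on $L_j$ with the coefficient $\Phi|_D$ coincides with it.
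\item[(b)] For this solution $\psi/e_\sigma\to\Phi$ also along $L_{j\pm1}$, where $e_\sigma$ is continued from $L_j$.
\item[(c)] If this solution is recessive on $L_k$ as well, and $\Phi$ has a profile $f\not\equiv0$, then no progressive path joins $L_j$ to $L_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Use \eqref{volterra} with $\varepsilon=1$, $t_n=E_n=0$, and with a remote part of $L_j$ as $\Gamma$. Then $\ell$, and hence $\delta$ in \eqref{neumann}, can be made arbitrarily small. This gives existence and uniqueness on $\Gamma$, and Proposition \ref{parab}(a) extends the solution to all $x$.

(b) Fix $t$, and take $t_n=t/R_n$, $E_n=0$. The profile is the constant $\Phi(t)$. Since $p_*=-\sigma\xi^2/2$, there is a progressive path from $L_j$ to $L_{j\pm1}$ in the sector between these rays. Here $\ee^S=e_+$ or $\ee^S=e_-\cdot(1-t_n/\xi^2)^{\omega/2-1}$, so $\ee^S/e_\sigma\to1$ at the final end too. By \eqref{wkbform} at $\tau=0$, the limit points of $\psi/e_\sigma$ on $L_{j\pm1}$ are equal to $\Phi(t)+o(1)$. They do not depend on $n$.

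(c) Along such a path $\ee^S\to\infty$ at the final end, while $\psi$ is bounded. Since $z$ has a finite limit, \eqref{wkbform} would give $f\equiv0$.
\end{proof}

We call the right-hand side of \eqref{wkbform}, without the error term, a {\it WKB expression}. It continues analytically in $\xi$ along any path which avoids the zeros of $p_*$. After the factor $C_n\ee^{(\kappa E_n\tau+\mu\zeta)/\varepsilon}$ and the constant in $\gamma$ are removed, it converges to a solution of the transport equation
$$
2p_*\varphi'+p_*'\varphi+\frac\mu\kappa\varphi_\tau=\Bigl(\bigl(\tfrac\omega2-1\bigr)\xi-\frac{\mu\tau}2(\xi^2-t_*)\Bigr)\varphi .
$$
Such a solution is determined by its values at a single point $\xi$, or by its leading coefficient at $\xi=\infty$. This gives the following {\it gluing rule}. Suppose that two nonzero WKB expressions, with the same branch of $p$, approximate the same $\psi$ at a common point, or that their leading coefficients at infinity approximate the same function of $t$. Then one of them is the continuation of the other, up to a factor $1+o(1)$ and an error $o(1)$ in the profile.

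\section{Two connection problems for the Tracy-Widom distribution}\label{two}

\begin{theorem}\label{pair}
The function $F_\beta$ is entire, and $\log|F_\beta(t)|\le C(1+|t|)^3$. Moreover,
\begin{enumerate}
\item[(a)] for $\mu=\kappa$, equation \eqref{schr} has an entire solution $\psi_1$ which is recessive on $L_0$ with the coefficient $F_\beta$, and on $L_3$ with an entire coefficient $G$;
\item[(b)] for $\mu=1$, it has an entire solution $\psi_2$ which is recessive on $L_2$ and on $L_4$, with the coefficient $F_\beta$ on both rays.
\end{enumerate}
\end{theorem}

\subsection{The Bloemendal-Vir\'ag solution}
Let $F$ be the function from Theorem \ref{known}, and let $\psi_1=\ee^{-\kappa\theta/2}F$. For $t\ge1$ and $x\le-A\sqrt t$ put
$$
V=\exp\bigl(\tfrac\kappa4(x^3+A^3t^{3/2})\bigr).
$$
If $A$ is large enough, then
$$
\frac{V_t+\kappa^{-1}V_{xx}+(t-x^2)V_x}V=-\frac{3\kappa}{16}x^4+\frac{3\kappa}4tx^2+\frac32x+\frac{3\kappa}8A^3\sqrt t\le0 .
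$$
Hence $V$ is a supermartingale along the diffusion until the latter hits the curve $x=-A\sqrt t$, where $V=1$. A path which does not explode must hit this curve, so that $F\le V$. Also, $F\le1$, and $F$ increases with $t$. Therefore $\psi_1$ decays at both ends of the real line at least as $\ee^{-c|x|^3}$, locally uniformly in $t\in\R$. By interior parabolic estimates its derivatives decay in the same way. In addition $\|\psi_1(\cdot,t)\|_{L^2}\le\exp(Ct^{3/2})$ for $t\ge1$.

Any $t\in\C$ lies in the cone of Proposition \ref{parab}(c) with $t_1=C(1+|t|)$. By parts (a) and (c) of that proposition, $\psi_1$ is entire and $\sup_{x\in\R}|\psi_1(x,t)|\le\exp(C(1+|t|)^3)$. By part (b) it is recessive on $L_0$ and $L_3$, and its coefficient on $L_0$ obeys a bound of the same form. According to \eqref{bv}, this coefficient equals $F_\beta(t)$ for real $t$. We have proved the first assertion of the theorem and part (a).

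\subsection{The dual solution}
Let $\chi(x)=\prod_j(x-\lambda_j)$ for the ensemble \eqref{density}. We expand its restricted mean in the monic Hermite polynomials,
$$
\Psi(x,s)=\mathbb E\bigl[\chi(x);\,\lambda_{\max}\le s\bigr]=\sum_{k=0}^Nc_k(s)\,\mathrm{He}_{N-k}(x),\qquad c_0(s)=\mathbb P(\lambda_{\max}\le s).
$$
Multiply the density by $\chi/(x-\lambda_j)$, apply $\partial/\partial\lambda_j$, integrate over $(-\infty,s]^N$ and sum over $j$. The boundary terms add up to $\Psi_s/(x-s)$, and we obtain
$$
\Psi_s=\kappa(x-s)(\Psi_{xx}-x\Psi_x+N\Psi).
$$
In terms of the coefficients, with $c_{-1}=c_{N+1}=0$,
\begin{equation}\label{ck}
\kappa^{-1}c_k'=(k+1)c_{k+1}-skc_k+b_kc_{k-1},\qquad b_k=(N-k+1)(k-1).
\end{equation}
The passage to the edge limit is based on the following observation.

\begin{proposition}\label{concave}
For every real $s$ the sequence $c_1(s),\dots,c_N(s)$ is positive and strictly log-concave.
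\end{proposition}

\begin{proof}
The substitution $\lambda_j=s-y_j/|s|$ shows that $c_k/c_0\sim\binom Nk|s|^k$ as $s\to-\infty$. So the statement holds for large negative $s$. Since $b_1=0$, the equations with $k\ge1$ form a closed linear system with nonnegative off-diagonal coefficients, and positivity is preserved.

Put $r_k=c_{k+1}/c_k$, so that $\kappa^{-1}(\log c_k)'=(k+1)r_k-sk+b_k/r_{k-1}$. Suppose that $s$ is the first time at which $r_{k-1}=r_k=r$ for some $2\le k\le N-1$. Then $r_{k+1}\le r$, and either $r_{k-2}\ge r$ or $b_{k-1}=0$. Hence at this time
$$
\kappa^{-1}\Bigl(\log\frac{r_k}{r_{k-1}}\Bigr)'=(k+2)(r_{k+1}-r)+\frac{b_{k+1}-2b_k}r+\frac{b_{k-1}}{r_{k-2}}
\le\frac{b_{k+1}-2b_k+b_{k-1}}r=-\frac2r<0 .
$$
This is impossible, because $r_k/r_{k-1}$ reaches the value $1$ from below.
\end{proof}

Let $s=2\sqrt N+N^{-1/6}t$, and let $q_N(t)$ be the density of the rescaled largest particle. Equations \eqref{ck} for $k=0$ and $k=1$ give
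$$
c_1=\frac{N^{1/6}q_N}\kappa,\qquad r_1=\frac s2+\frac{N^{1/6}}{2\kappa}\frac{q_N'}{q_N}.
$$
The density \eqref{density} is log-concave on the chamber $\lambda_1<\dots<\lambda_N$. By Pr\'ekopa's theorem $q_N$ is log-concave, as was noticed in \cite{BK}. Log-concave densities which converge weakly to a law with $0<F_\beta<1$ converge locally uniformly to a positive function. Thus $q_N$ and, by concavity, $(\log q_N)'$ are bounded for $t\in[0,1]$, uniformly in large $N$. By Proposition \ref{concave} there is $A>0$ such that
$$
0<c_k\le c_1r_1^{k-1},\qquad r_1\le\sqrt N\,\ee^{AN^{-1/3}},\qquad t\in[0,1].
$$
Define $Q_N(x,t)=\sum_kc_kw^{-k}$, where $w=\sqrt N\ee^{-xN^{-1/3}}$. Summing the geometric series, we find
\begin{equation}\label{Qbound}
|Q_N(x,t)-c_0|\le\frac C{|\re x|-A},\qquad \re x<-A,\quad t\in[0,1].
\end{equation}
With $\mathcal D=-w\partial_w=N^{1/3}\partial_x$, the system \eqref{ck} becomes
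$$
\kappa^{-1}N^{1/6}\partial_tQ_N=\Bigl(w+\frac Nw-s\Bigr)\mathcal DQ_N-\frac1w\mathcal D^2Q_N .
$$
Here $w+N/w-s=N^{-1/6}(x^2-t+o(1))$. By \eqref{Qbound} and the Cauchy estimates, $Q_N$ and its derivatives are locally bounded. A subsequence therefore converges to a solution $Q$ of
$$
\kappa^{-1}Q_t+Q_{xx}+(t-x^2)Q_x=0,
$$
which is \eqref{qp} with $\mu=1$. The limit satisfies \eqref{Qbound} with $F_\beta(t)$ in place of $c_0$.

Put $\psi_2=\ee^{-\theta/2}Q$, and round the corner of $L_4\cup L_2$ so that the curve lies in $\re x\le-A-1$. On this curve $\psi_2$ and its derivatives decay as $\ee^{-c|x|^3}$. By Proposition \ref{parab}, $\psi_2$ extends to $\C\times D$, where $D=\{|\arg t|<\pi/24\}$, and it is recessive on $L_2$ and $L_4$. Both coefficients are equal to $F_\beta$ on $(0,1)$, and hence in $D$. Thus the two entire solutions given by Corollary \ref{rec}(a) for $\Phi=F_\beta$ and $j=2,4$ coincide. Theorem \ref{pair} is proved.\qed

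\section{The Boutroux curve}\label{boutroux}

In this section $p^2=P$ is the curve \eqref{curve} with $t\neq0$, and $\zeta=\int p\,\dd x$. The zeros of $P$ are simple unless $E=0$ or $E=t^2/4$. The differential $p\,\dd x$ has no residues at the two points at infinity. For a cycle $\mathfrak a_j$ we write $W_j(t,E)=\oint_{\mathfrak a_j}p\,\dd x$, so that
\begin{equation}\label{dW}
\dd W_j=H_j\,\dd t-\Omega_j\,\dd E .
\end{equation}
Much of the material is classical, cf. \cite{Kit,FIKN}. We give proofs in the form which we need.

\subsection{The Boutroux equations}
\begin{proposition}\label{EB}
There is a continuous function $E_B(t)$ with the following properties. It is equal to $0$ exactly when $t^3<0$, and to $t^2/4$ exactly when $t^3>0$. A number $E\notin\{0,t^2/4\}$ makes all periods of $p\,\dd x$ imaginary if and only if $E=E_B(t)$.
\end{proposition}

\begin{proof}
Let $\dd A$ be the area element, and put
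$$
I(t,E)=\lim_{r\to\infty}\int_{|x|<r}\bigl(|P|-\tfrac14|x^2-t|^2\bigr)\dd A,\qquad
J=-2\partial_EI=\lim_{r\to\infty}\int_{|x|<r}\frac{\bar P}{|P|}\,\dd A .
$$
Both limits exist and are continuous, since $\bar P/|P|=(\bar x/x)^2(1+t/x^2-\bar t/\bar x^2)+O(|x|^{-4})$ and the displayed terms have zero angular means. The function $I$ is strictly convex in $E$, and by scaling it grows as $|E|^{3/2}$. Hence $I-\frac{2\pi}3\re(tE)$ has a unique critical point $E_B(t)$, which depends continuously on $t$. It is the unique root of $J+2\pi t/3=0$.

With $v=\re\zeta$ we have $\bar P|P|^{-1}\dd A=-\ii\,\dd(v\,\dd x/p)$. We apply the Stokes formula. The circle $|x|=r$ contributes $-2\pi t/3+o(1)$. If the zeros are simple, we work on the curve cut along a basis of cycles, and we find that $J+2\pi t/3$ is a nonzero multiple of $\Omega_1\re W_2-\Omega_2\re W_1$. As $\Omega_1$ and $\Omega_2$ are independent over $\R$, this vanishes exactly when $\re W_1=\re W_2=0$. If $E=0$ or $E=t^2/4$, we take $\zeta=\theta/2$ or $\zeta=(x^2-2t)^{3/2}/6$. Then $v/p$ is single valued. Its singularities at the double zeros show that $J+2\pi t/3$ is a nonzero multiple of $\re t^{3/2}$ or of $\re(-t)^{3/2}$, respectively.
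\end{proof}

Thus the function $E(t)$ of the Introduction is well defined, continuous, and homogeneous of degree two. It is real analytic in $\Sigma_U$ by the implicit function theorem.

\subsection{Trajectories and periods}
We recall the structure of the trajectories $\im(\ee^{-\ii\alpha}\zeta)=\text{const}$ for a quartic $P$ with simple zeros \cite{S,GMN,BS}. For all but countably many $\alpha$, none of them joins two zeros. Take such an $\alpha$ with $|\alpha|<\pi/2$. Then each zero emits three separatrices, which go to infinity in three different sectors $|\arg x-j\pi/3|<\pi/6$. We label these sectors by $j$. The separatrices cut the plane into six half-planes and three strips. The pairs of sectors joined by the strips are the diagonals of a triangulation of the hexagon $0,1,\dots,5$, and the zeros correspond to its triangles. The trajectories inside a strip are progressive. Since $P$ is even, the triangulation is centrally symmetric.

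If $E=E_B(t)$ and $t^3\notin\R$, all periods are imaginary. So every $|\alpha|<\pi/2$ is admissible, and the triangulation does not depend on $\alpha$ and is locally constant in $t$. We then take $\alpha=0$. The straight segments which cross the three strips from zero to zero are the three arcs described in the Introduction.

\begin{proposition}\label{geometry}
Let $t\in\Sigma_U$ and $E=E(t)$. The strips join the pairs of sectors $(0,2)$, $(2,5)$, $(3,5)$. Let $b$ and $a$ be the zeros in the triangles $(0,1,2)$ and $(0,2,5)$. Then
\begin{equation}\label{legendre}
\im(\Omega_2/\Omega_1)>0,\qquad H_1\Omega_2-H_2\Omega_1=2\pi\ii .
\end{equation}
Let $(\zeta_b,\eta_b,z_b)$ be the values at $b$ of the integrals \eqref{abel}, taken from $L_0$ along the separatrix. Let $(\zeta_0,\eta_0,z_0)$ be their values at $x=0$, taken from $L_2$ inside the strip $(2,5)$. Then
\begin{equation}\label{halves}
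4(\zeta_b,\eta_b,z_b)=(W_1,H_1,\Omega_1),\qquad 2(\zeta_0,\eta_0,z_0)=-(W_2,H_2,\Omega_2),
\end{equation}
and these identities remain true for all nearby $(t,E)$.
\end{proposition}

\begin{proof}
For $\arg t=\pi/3$ and $E=0$ the line $\ee^{2\pi\ii/3}\R$ is a trajectory. For $\arg t=2\pi/3$ and $E=t^2/4$ the separatrices of the simple zero $\sqrt{2t}$ are given by $\arg(x^2-2t)=0,\frac{2\pi}3,\frac{4\pi}3$, and they go to the sectors $0,1,2$. Both properties are stable under perturbation. Therefore in $\Sigma_U$ we have the diagonal $(2,5)$ and the triangle $(0,1,2)$, and the first claim follows by symmetry.

Take a local parameter $w$ on the curve with $\zeta-\zeta(a)=w^3$. Both cycles pass through $w=0$ in directions in which $\im w^3$ increases. In the $x$-plane, the arc $[a,b]$ is obtained from $[a,-a]$ by a clockwise turn through $2\pi/3$. Hence the direction of $\mathfrak a_2$ is that of $\mathfrak a_1$ turned by $+2\pi/3$. So $\mathfrak a_1\circ\mathfrak a_2=1$ and $\im(\Omega_2/\Omega_1)>0$. The function $\eta+x/2$ of $z$, normalized on $L_0$, has one simple pole with residue $1$ in each period cell, and its increments are $H_1$ and $H_2$. Integration around the cell gives the second relation in \eqref{legendre}.

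For nearby $(t,E)$ the middle strip has the width $d_1=\frac12\im W_1$, and the other two strips have the width $d_2=\frac12\im W_2$. Let $\zeta_\infty=-\theta/2+O(1/x)$ be the odd primitive of $p$ near infinity. Call the constant value of $\im\zeta_\infty$ on a trajectory its height at the corresponding end. The two separatrices which bound a half-plane have equal heights, and in the even sectors the heights decrease counterclockwise. So all separatrices of $b$ have the height $y=\im\zeta_b$, and the separatrix of $a$ in sector $0$ has the height $y+d_2$. In sector $2$ the separatrices of $a$ and $-a$ have the heights $y-d_2$ and $y-d_2-d_1$. The latter is also the height of the separatrix of $-a$ in sector $3$, which equals $-(y+d_2)$ because $\zeta_\infty$ is odd. Thus $y=d_1/2$. The origin is the center of the middle strip, so $\im\zeta_0=y-d_2-d_1/2=-d_2$.

We see that the holomorphic functions $4\zeta_b-W_1$ and $2\zeta_0+W_2$ of $(t,E)$ are real. They are constant, and by homogeneity they vanish. Differentiation in $t$ and $E$ gives the rest of \eqref{halves}.
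\end{proof}

Substituting $W_j=2\pi\ii\nu_j$ into \eqref{dW} and using \eqref{legendre}, we obtain in $\Sigma_U$
\begin{equation}\label{dt}
\dd t=\Omega_2\dd\nu_1-\Omega_1\dd\nu_2,\qquad \dd E=H_2\dd\nu_1-H_1\dd\nu_2,\qquad \dd E\wedge\dd t=2\pi\ii\,\dd\nu_1\wedge\dd\nu_2 .
\end{equation}
So $t\mapsto(\nu_1,\nu_2)$ is a homogeneous local diffeomorphism. The ratio $\nu_2/\nu_1$ is then strictly monotone in $\arg t$, and the map is one-to-one. The form $\re(E\,\dd t)$ is closed, and by homogeneity it is equal to $\dd h$. Therefore
\begin{equation}\label{h}
h\in C^1(\C),\qquad 2\partial_th=E(t),\qquad \frac1{2\pi}\Delta h\,\dd A=\dd\nu_1\wedge\dd\nu_2\quad\text{in }\Sigma_U .
\end{equation}

\subsection{Selection of the curve by the two connection problems}
We will use the following {\it detour rule}. The curves $\re\zeta=\text{const}$ through a zero of $P$ of order $k$ divide its neighborhood into $k+2$ angles. Suppose that a straight segment of the $\zeta$-plane runs into the zero inside one angle, and another one leaves it inside an adjacent angle. Then a small detour across the common side joins them into a progressive path. At a simple zero any two angles are adjacent.

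\begin{proposition}\label{select}
If no progressive path joins $L_0$ to $L_3$, and none joins $L_2$ to $L_4$, then $E=E(t)$.
\end{proposition}

\begin{proof}
Let $E=0$ and $|\arg t|>\pi/3$. Choose $|\phi|<\pi/6$ with $\re(t\ee^{\ii\phi})<0$. Then $\re\theta$ increases along the line $\ee^{\ii\phi}\R$, which joins the sectors $3$ and $0$. So $E=0$ forces $t\in\overline{\Sigma_R}$.

Let $E=t^2/4$ and $|\arg t|<2\pi/3$. Put $Z=x^2-2t$. The function $\zeta=Z^{3/2}/6$ maps the sector $\frac\pi3<\arg Z<\frac{5\pi}3$, which contains $Z=-2t$, onto the plane slit along the positive imaginary axis. Take a graph over the real axis, horizontal at both ends, which passes below the slit and above the image of $-2t$. Along it $\arg x^2$ changes from $2\pi/3$ to $-2\pi/3$. One of its two preimages in the $x$-plane is a progressive path from $L_4$ to $L_2$. So $E=t^2/4$ forces $t\in\overline{\Sigma_L}$.

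Now let the zeros be simple, and take an admissible $\alpha$. The hexagon has six centrally symmetric triangulations. Only two of them contain neither $(0,3)$ nor $(2,4)$. These are the triangulation $\mathcal T=\{(0,2),(2,5),(3,5)\}$ and its mirror image under $j\mapsto-j$. By complex conjugation it is enough to treat $\mathcal T$.

Let $x'$ and $x''$ be the zeros on the two sides of a strip, and suppose that $\re\int_{x'}^{x''}p\,\dd x\ne0$. Come to $x'$ along the separatrix which does not bound the strip, cross the strip along the straight segment, and leave $x''$ along the separatrix which does not bound the strip. At each zero the segment and the separatrix make angles larger than $\pi$ in the metric $|\dd\zeta|$ on both sides, so the detour rule applies. We get a progressive path along the other diagonal of the quadrilateral which contains the given one. For the strip $(2,5)$ this other diagonal is $(0,3)$, and for the strip $(3,5)$ it is $(2,4)$. Both are forbidden. Hence the two corresponding periods are imaginary. Their cycles form a basis, so $E=E_B(t)$ and $t^3\notin\R$.

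Finally, the change $(x,t)\mapsto(\ee^{\ii\pi/3}x,\ee^{2\pi\ii/3}t)$ preserves the Boutroux equations and shifts the labels by one. Together with conjugation it carries $\Sigma_U$ to all six components of $\{t^3\notin\R\}$, and $\mathcal T$ to all six symmetric triangulations. By Proposition \ref{geometry}, $\mathcal T$ occurs only for $t\in\Sigma_U$.
\end{proof}

\section{Leading term of the asymptotics}\label{leading}

Combining Theorem \ref{pair}, Corollary \ref{rec}(c) and Proposition \ref{select}, we arrive at the key statement.

\begin{proposition}\label{key}
If $F_\beta$ has a profile $f\not\equiv0$ along a sequence with $t_*\ne0$, then $E_*=E(t_*)$.
\end{proposition}

\subsection{Proof of part (1) of Theorem \ref{main}}
The subharmonic functions $U_R(t)=R^{-3}\log|F_\beta(Rt)|$ satisfy $U_R\le C(|t|+1/R)^3$ and $U_R(0)\to0$. So they are precompact in $L^1_{\rm loc}$, and every limit $U=\lim U_{R_n}$ is subharmonic with $U(0)=0$. By Hartogs' lemma, $\limsup U_{R_n}(t_n)\le U(t)$ whenever $t_n\to t$. See \cite[Section 3.2]{H} for these facts. We have to prove that $U=\kappa h$.

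Take a point $c$ off the four critical rays with $U(c)>-\infty$. Let $D$ be a closed disc centered at $c$ on which $h$ is smooth, and let $t_n$ maximize
$$
U_{R_n}(t)-\kappa h(t)-K|t-c|^2
$$
on $D$. By the $L^1$ convergence and the mean value inequality, the maximum is at least $U(c)-\kappa h(c)+o(1)$. Hence, if $K$ is large, the points $t_n$ stay away from the boundary. We may assume that $t_n\to t_*$. Define $E_n$ by
$$
\kappa E_n=\kappa E(t_n)+2K\,\overline{(t_n-c)} .
$$
By \eqref{h} and maximality,
$$
U_{R_n}(t_n+\varepsilon\tau)\le U_{R_n}(t_n)+\re(\kappa E_n\varepsilon\tau)+C\varepsilon^2|\tau|^2 .
$$
Since $R_n^3\varepsilon^2=1$, the choice $C_n=F_\beta(R_nt_n)$ gives $f_n(0)=1$ and $|f_n(\tau)|\le\ee^{C|\tau|^2}$ on discs exhausting $\C$. So $F_\beta$ has a nonzero profile along a subsequence. Proposition \ref{key} yields $E_*=E(t_*)$, that is, $t_*=c$. Passing to the limit, we obtain
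$$
(U-\kappa h)(t)\le(U-\kappa h)(c)+K|t-c|^2\quad\text{for almost all }t\in D .
$$
The function $U-\kappa h$ belongs to $W^{1,1}_{\rm loc}(\C)$, so it is approximately differentiable almost everywhere. The last inequality shows that its gradient vanishes almost everywhere. Thus it is constant, and the constant is $U(0)=0$. Since $h=|t|^3/12>0$ on the ray $\arg t=2\pi/3$, the order of $F_\beta$ is exactly three.\qed

\subsection{Touching points}\label{touch}
We now prepare the finer analysis. Let $\Sigma$ be one of the sectors $\Sigma_R,\Sigma_U,\Sigma_L$. In $\Sigma_R$ and $\Sigma_U$ we put $T=t^{3/2}$ and $g=0$. In $\Sigma_L$ we put $T=(-t)^{3/2}$ and $g=\frac{\sqrt2}3(\kappa-1)T$. We use $T$ as the coordinate in $\Sigma$ and define
$$
w(T)=\log|F_\beta(t)|-\kappa h(t)-\re g .
$$
Fix a closed subsector $\Sigma'$, a slightly larger closed subsector $\Sigma''$, and a number $K\in(0,1]$. For $c\in\Sigma'$ let $T_c$ be a point at which the maximum
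\begin{equation}\label{M}
M(c)=\max_{T\in\Sigma'',\ |T|\ge1}\bigl(w(T)-K|T-c|^2\bigr)
\end{equation}
is attained. By part (1) and Hartogs' lemma, $w(T)\le o(|T|^2)$. By part (1) again, there are points $T=c+o(|c|)$ with $w(T)\ge-o(|c|^2)$. Hence $T_c$ exists and $T_c=c+o(|c|)$ as $c\to\infty$. In particular it is an interior point. At the corresponding point $\hat t$ we have
\begin{equation}\label{slope}
\frac{F_\beta'}{F_\beta}(\hat t\,)=\kappa E(\hat t\,)+\frac{\dd g}{\dd t}+\lambda\frac{\dd T}{\dd t},\qquad \lambda=2K\,\overline{(T_c-c)}=o(|c|).
\end{equation}
Given a sequence $c\to\infty$, we choose
\begin{equation}\label{choice}
R_n=|\hat t\,|,\qquad t_n=\hat t/R_n,\qquad \kappa R_n^2E_n=(F_\beta'/F_\beta)(\hat t\,),\qquad C_n=F_\beta(\hat t\,).
\end{equation}
Then $E_n-E(t_n)\to0$. As above, after passing to a subsequence, $t_n\to t_*\in\Sigma'$ and $F_\beta$ has a profile $f$ with $f(0)=1$. The sequence is arbitrary, so the estimates which we prove along such subsequences hold uniformly in $\Sigma'$.

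\section{Asymptotics in the sector \texorpdfstring{$\Sigma_U$}{U}}\label{ell}

\subsection{Two quasi-periodicity relations}
\begin{proposition}\label{quasi}
Let $F_\beta$ have a profile $f\not\equiv0$ along a sequence with $t_*\in\Sigma_U$. Then the limits
$$
\Lambda_1=-\lim\ee^{\ii\pi\kappa+\kappa W_1(t_n,E_n)/\varepsilon},\qquad \Lambda_2=\lim\ee^{W_2(t_n,E_n)/\varepsilon}
$$
exist and are finite and nonzero. With $\Omega_j$ and $H_j$ taken at $t_*$,
\begin{align}
f(\tau+\Omega_1)&=\Lambda_1\,\ee^{\kappa H_1(\tau+\Omega_1/2)}f(\tau),\label{q1}\\
f(\tau+\Omega_2/\kappa)&=\Lambda_2\,\ee^{H_2(\tau+\Omega_2/(2\kappa))}f(\tau).\label{q2}
\end{align}
\end{proposition}

\begin{proof}
By Proposition \ref{key}, the limiting curve is the one described in Proposition \ref{geometry}.

We start with $\psi_2$, for which $\mu=1$ and $\omega=1/\kappa$. Go from $L_2$ to $L_5$ through the middle strip, along a progressive path which is symmetric under $\xi\mapsto-\xi$. On this path $p$ is even, while $\zeta-\zeta_0$, $\eta-\eta_0$ and $z-z_0$ are odd. Between two symmetric points the integrals of $\xi\,\dd z$ and $(\eta-\eta_0)\dd z$ vanish. So the increment of $\gamma$ between them tends to $-2\omega\eta_0z_0$ as the points go to infinity. By \eqref{halves}, at the final end
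$$
\ee^S/e_+\to\exp\Bigl(-\frac{W_2}\varepsilon-H_2\tau-\frac{H_2\Omega_2}{2\kappa}\Bigr),\qquad z\to-\Omega_2 .
$$
On the other hand, $\psi_2$ is recessive on $L_4$ with the coefficient $F_\beta$. By Corollary \ref{rec}(b), $\psi_2/e_+\to F_\beta$ on $L_5$. Comparing with \eqref{wkbform}, we get
$$
f(\tau)+o(1)=\ee^{-W_2(t_n,E_n)/\varepsilon}\,\ee^{-H_2(\tau+\Omega_2/(2\kappa))}\bigl(f(\tau+\Omega_2/\kappa)+o(1)\bigr).
$$
Since $f\not\equiv0$, this proves the existence of $\Lambda_2$ and relation \eqref{q2}.

Now take $\psi_1$, for which $\mu=\omega=\kappa$. Go from $L_0$ to $L_2$ through the strip $(0,2)$. By Corollary \ref{rec}(b), $\psi_1/e_-\to G$ on $L_2$. Hence \eqref{wkbform} shows that $G$ has a nonzero profile. We can therefore apply Proposition \ref{WKB} once more, and go from $L_3$ to $L_5$ through the strip $(3,5)$. On $L_5$ we have $\psi_1/e_+\to F_\beta$, again by Corollary \ref{rec}(b). Complete these two paths to a loop by large arcs from $L_2$ to $L_3$ and from $L_5$ to $L_0$. By the gluing rule, the WKB expression issued from $L_0$ returns to itself after continuation along this loop.

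To compute the continuation we deform the loop into two halves. The first half goes from $L_0$ along the separatrix to $b$, turns around $b$, comes back, and follows a large counterclockwise half-circle to $L_3$. The second half is the image of the first under $(\xi,p)\mapsto(-\xi,-p)$. By \eqref{halves}, the increments of $\zeta,\eta,z$ along the loop are $W_1,H_1,\Omega_1$. The loop encloses two zeros of $P$, so $p^{-1/2}$ changes its sign. The contributions of the two halves to $\oint\xi\,\dd z$ cancel each other.

It remains to find $\oint\eta\,\dd z$. We let the radius of the half-circles tend to infinity. The two branches of $\eta$ on the first separatrix add up to $2\eta_b$, and on the second one to $6\eta_b$. So the two round trips contribute $2\eta_bz_b$ and $6\eta_bz_b$. On the half-circles $\eta\,\dd z=-\dd\xi/(2\xi)+O(\xi^{-2})\dd\xi$, and each of them contributes $-\pi\ii/2$. Therefore
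$$
\oint\dd\gamma=-\kappa\oint\eta\,\dd z=-\tfrac12\kappa H_1\Omega_1+\ii\pi\kappa .
$$
Collecting all factors, we obtain
$$
f(\tau)+o(1)=-\ee^{\ii\pi\kappa+\kappa W_1(t_n,E_n)/\varepsilon}\,\ee^{\kappa H_1(\tau-\Omega_1/2)}\bigl(f(\tau-\Omega_1)+o(1)\bigr).
$$
This proves the existence of $\Lambda_1$ and relation \eqref{q1}.
\end{proof}

\subsection{Proof of part (4) of Theorem \ref{main}}
Let $t\to\infty$ along an arbitrary sequence in $\Sigma'\subset\Sigma_U$. Take $c=t^{3/2}$ and $K=1$, and apply Proposition \ref{quasi} to the sequence \eqref{choice}. As $\Lambda_1$ and $\Lambda_2$ are finite and nonzero, $\re W_j(t_n,E_n)=O(\varepsilon)$. But $\re W_j(t_n,E(t_n))=0$, and $\Omega_1,\Omega_2$ are independent over $\R$. By \eqref{dW}, $E_n-E(t_n)=O(\varepsilon)$. In view of \eqref{slope} this means that $\lambda=O(1)$. Hence $T_c-c=O(1)$, that is,
$$
\hat t-t=O(|t|^{-1/2}),\qquad (F_\beta'/F_\beta)(\hat t\,)-\kappa E(t)=O(|t|^{1/2}).
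$$
We can therefore move the center from $\hat t$ to $t$. Along a subsequence, $F_\beta$ has a nonzero profile $f$ also for
$$
R_n=|t|,\qquad t_n=t/|t|,\qquad E_n=E(t_n).
$$
For this choice $W_j(t_n,E_n)/\varepsilon=2\pi\ii\nu_j(t)$. We may assume that $X$ and $Y$ converge. Then Proposition \ref{quasi} gives \eqref{q1} and \eqref{q2} with $\Lambda_1=-\ee^{2\pi\ii X}$ and $\Lambda_2=-\ee^{2\pi\ii Y}$, taken at the limit values.

Let $\Theta(\tau)$ be the limit of $\Theta_t(|t|^{-1/2}\tau)$. From \eqref{legendre} and the identities
$$
\vartheta_1(u+\pi|B)=-\vartheta_1(u|B),\qquad \vartheta_1(u+\pi B|B)=-\ee^{-\ii\pi B-2\ii u}\vartheta_1(u|B)
$$
we see that $\Theta$ satisfies the same two relations. The ratio $f/\Theta$ is an elliptic function with at most one simple pole in a period cell. So it is a nonzero constant. Since the sequence was arbitrary, \eqref{elliptic} follows.

It remains to estimate $m(t)=\log|C(t)|-\kappa h(t)$. Let $q(s)$ be the quadratic part of the Taylor expansion of $\kappa h(t+s)$. By \eqref{dt} and \eqref{h}, $2\partial_sq$ is equal to $\kappa H_1$ at $s=\Omega_1$ and to $H_2$ at $s=\Omega_2/\kappa$. Since $X$ and $Y$ are real, it follows that $|\Theta_t|\ee^{-q}$ is doubly periodic. By \eqref{elliptic},
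$$
|F_\beta(t+s)|\,\ee^{-\kappa h(t+s)}=\ee^{m(t)}\bigl(|\Theta_t(s)|\ee^{-q(s)}+o(1)\bigr).
$$
Compare the maxima over a period cell in this formula for two centers $t$ and $t'$. We find that, for any fixed $L$, $|m(t')-m(t)|\le C_0$ whenever $|T'-T|\le L$ and $|T|$ is large enough. The constant $C_0$ does not depend on $L$. Hence $m=o(|T|)$.\qed

\subsection{Proof of Corollary \ref{zeros}}
The first statement follows from parts (2) and (3), which are proved in the next section. The zeros of $\Theta_t$ are simple, and $s=0$ is one of them exactly when $X=Y=0$, that is, when \eqref{BS} holds. By \eqref{elliptic} and Hurwitz's theorem, there is exactly one zero of $F_\beta$ of the form $t_{m,k}+o(|t_{m,k}|^{-1/2})$, and it is simple. Conversely, if $F_\beta(t)=0$, then $\Theta_t(0)=o(1)$, so $(X,Y)$ is within $o(1)$ of $\Z^2$. By \eqref{dt}, $t$ is then within $o(|t|^{-1/2})$ of some $t_{m,k}$.

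By part (1), the counting measure of the zeros of $F_\beta(R\,\cdot)$, divided by $R^3$, converges to $\frac\kappa{2\pi}\Delta h$. By \eqref{h} this measure has no mass on the critical rays, and it is equal to $\kappa\,\dd\nu_1\dd\nu_2$ in $\Sigma_U$ and in its mirror image. The mass of the unit disc is $2\kappa\mathcal A$.\qed

\section{Asymptotics in the sectors \texorpdfstring{$\Sigma_R$ and $\Sigma_L$}{R and L}}\label{real}

In these sectors the curve degenerates. In place of the quasi-periodicity we use the fact that the number of zeros of $\psi_j(\cdot,t)$ near a double zero of $P$ is a nonnegative integer.

\subsection{Counting zeros near a double turning point}
We use the touching points of Section \ref{touch} with a small $K$. The constants in $O(K)$ below depend only on $\beta$ and $\Sigma'$. In both sectors $w=\log|\Phi|$ with a holomorphic $\Phi$. The function
$$
k(v)=\Phi(T_c+v)\ee^{-\lambda v}/\Phi(T_c)
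$$
satisfies $|k(v)|\le\ee^{K|v|^2}$, $k(0)=1$ and $k'(0)=0$. By the Schwarz lemma $|k(v)-1|\le4K|v|^2$ for $|v|\le K^{-1/2}$. Hence, on any fixed disc and for small $K$, the profile is
\begin{equation}\label{f0}
f=f_0\cdot(1+O(K)),\qquad f_0=1\ \text{ in }\Sigma_R,\qquad f_0=\ee^{\kappa t_*\tau^2/4}\ \text{ in }\Sigma_L .
\end{equation}

Near a double zero of $p_*^2$ choose a coordinate $v$ in which $\int p_*\dd\xi=\text{const}-v^2$. Suppose that $\psi$ is recessive on two rays, and that progressive paths from these rays run into the zero inside the two opposite angles $\re v^2>0$. In the plane of $-v^2$, slit along the positive axis, every point of a small circle can be reached from the left by a progressive path. So each closed half $\pm\re v\ge0$ of a small circle $\mathcal C=\{|v|=\delta\}$ is reached from one of the two rays. Assume that the first coefficient is $F_\beta$ and that the second one has a nonzero profile. By the gluing rule, $\psi$ is approximated on the whole of $\mathcal C$ by the continuation of the first WKB expression. By \eqref{f0} this expression does not vanish on $\mathcal C$ at $\tau=0$. The argument principle gives for the number $\mathcal N$ of zeros of $\psi(\cdot,\hat t\,)$ inside $\mathcal C$
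\begin{equation}\label{count}
\mathcal N=\frac\mu{2\pi\ii\varepsilon}\oint_{\mathcal C}p\,\dd\xi+\frac1{2\pi\ii}\oint_{\mathcal C}\dd\log\varphi_0+O(K)+o(1),\qquad
\varphi_0=p_*^{-1/2}\ee^{\gamma}f_0\bigl(-\tfrac\mu\kappa z\bigr).
\end{equation}
Here $\varphi_0$ is computed on the limiting curve.

\subsection{Proof of part (2) of Theorem \ref{main}}
Here $E_*=0$ and $p_*=-(\xi^2-t_*)/2$. We apply \eqref{count} to $\psi_2$ at the double zero $-\sqrt{t_*}$. The required paths are the two halves of the steepest descent contour for the Airy integral $\int\ee^{-\theta}\dd\xi$, which runs from $L_4$ through $-\sqrt{t_*}$ to $L_2$. The function $\varphi_0$ is constant, and $\oint_{\mathcal C}p\,\dd\xi=-\pi\ii E_nt_n^{-1/2}(1+O(E_n))$. By \eqref{slope}, $\kappa E_n/\varepsilon=\frac32\lambda\sqrt{t_n}$. Hence
$$
\lambda=-\tfrac43\kappa\,\mathcal N\,(1+o(1))+O(K),\qquad \mathcal N\ge0 .
$$
The function $M$ from \eqref{M} is locally Lipschitz. Its derivative along the ray $\arg c=\alpha$ is equal to $\re(\lambda\ee^{\ii\alpha})$ wherever it exists. In $\Sigma'$ the number $|\alpha|$ stays below $\pi/2$ by a fixed amount, so this derivative is at most $CK$ for large $|c|$. Thus $w(c)\le M(c)\le CK|c|+C_K$. As $K$ is arbitrarily small, $\log|F_\beta|\le o(|T|)$ in $\Sigma'$.

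We conclude that $1-F_\beta$, as a function of $T$, is of exponential type in every closed subsector of the right half-plane, and that its Phragm\'en-Lindel\"of indicator is nonpositive. By Theorem \ref{known} the indicator equals $-2\beta/3$ at $\alpha=0$. By trigonometric convexity it does not exceed $-\frac23\beta\sin(\alpha_1-|\alpha|)/\sin\alpha_1$ for $|\alpha|\le\alpha_1<\pi/2$. Letting $\alpha_1\to\pi/2$, we get the bound $-\frac23\beta\cos\alpha$, which is part (2).\qed

\subsection{Proof of part (3) of Theorem \ref{main}}
Here $E_*=t_*^2/4$. Let $\rho=\sqrt{\xi^2-2t_*}$, with $\rho\sim\xi$ on an even initial ray. On the limiting curve
$$
p_*=-\frac{\xi\rho}2,\qquad \zeta=-\frac{\rho^3}6,\qquad \dd z=-\frac{\dd\xi}{\xi\rho},\qquad \eta=\frac\rho2+\frac{t_*z}2 .
$$
Put $\rho_0=\sqrt{-2t_*}$, so that $|\arg\rho_0|<\pi/6$. The origin is a double zero, and $\pm\ii\rho_0$ are simple zeros. The rays $\pm\rho_0\R_+$ and the segments $[0,\pm\ii\rho_0]$ are straight and not vertical in the $\zeta$-plane. They lie in the four angles at the origin, one in each. The two rays go to the sectors $0$ and $3$. The two angles at $\ii\rho_0$ which do not contain the segment contain the separatrices $\arg\rho=\frac\pi3,\frac{2\pi}3$, and these go to the sectors $1$ and $2$.

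By the detour rule and the symmetry, we have the following progressive paths. Two paths come to the origin in opposite angles from $L_0$ and $L_3$, and on the first of them $\rho(0)=\rho_0$. Two paths come to the origin in the other two angles from $L_2$ and $L_4$, and on the first of them $\rho(0)=-\rho_0$. One more path goes from $L_0$ to $L_2$. As in Section \ref{ell}, it shows that $G$ has a nonzero profile. So \eqref{count} applies at the origin to both $\psi_1$ and $\psi_2$.

From \eqref{abel} and \eqref{f0},
$$
\dd\gamma=-\Bigl(\frac\omega2-1\Bigr)\frac{\dd\xi}\rho+\frac\omega2\frac{\dd\xi}\xi-\dd\Bigl(\frac{\omega t_*z^2}4\Bigr),\qquad
f_0\bigl(-\tfrac\mu\kappa z\bigr)=\ee^{\omega t_*z^2/4}.
$$
Thus $\varphi_0$ is $\xi^{(\omega-1)/2}$ times a function which is holomorphic and nonzero at the origin. For the branch with $\rho(0)=\rho_0$ put
$$
\nu=\frac1{2\pi\ii\varepsilon}\oint_{\mathcal C}p\,\dd\xi=\frac{E_n-t_n^2/4}{\varepsilon\sqrt{-2t_n}}\,(1+o(1)).
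$$
For the other branch this integral changes its sign. The numbers of zeros of $\psi_1$ and $\psi_2$ are therefore
$$
\mathcal N_1=\kappa\nu+\frac{\kappa-1}2+O(K),\qquad \mathcal N_2=-\nu+\frac{\kappa^{-1}-1}2+O(K).
$$
Hence $\mathcal N_1+\kappa\mathcal N_2=O(K)$. Both numbers are nonnegative integers, so for small $K$ both are zero, and $\kappa\nu=(1-\kappa)/2+O(K)$. This says that
$$
\frac{F_\beta'}{F_\beta}(\hat t\,)=\frac{\kappa\hat t^{\,2}}4+\bigl(1-\kappa+O(K)\bigr)\sqrt{-\hat t/2}\,.
$$
Since $\dd g/\dd t=(1-\kappa)\sqrt{-t/2}$, comparison with \eqref{slope} gives $\lambda=O(K)$. So $T_c-c$ is bounded, for large $|c|$, by a constant which does not depend on $K$. By the estimate for $k(v)$, if $K$ is small, then $\Phi(c)\ne0$ and $\Phi'(c)/\Phi(c)=O(K)$ for all large $c\in\Sigma'$. As $K$ is arbitrarily small, part (3) follows. This completes the proof of Theorem \ref{main}.\qed

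\appendix
\section{Proof of Proposition \ref{parab}}\label{app}

\subsection{Continuation in \texorpdfstring{$x$}{x}}
Write \eqref{schr} as $\psi_{xx}=(V-\omega\partial_t)\psi$, integrate twice from a point $x_0$, and iterate. Let the Cauchy data at $x_0$ be bounded on a disc in $t$. On the concentric disc whose radius is smaller by $\delta$, and along a path of length $\ell$, the $k$-th term is at most a constant times
$$
(C+\omega k/\delta)^k\,\ell^{2k}/(2k)!\,.
$$
The series converges for all $\ell$ and all $\delta>0$, and it defines a solution on $\C\times D$. The same bound for the remainder shows that this solution coincides with the given one on the arc. This proves (a).

\subsection{Existence of the coefficient}
The change $(x,t)\mapsto(\ee^{\ii\pi/3}x,\ee^{2\pi\ii/3}t)$ reverses the signs of $\theta$ and of the linear term of the potential in \eqref{schr}, and it preserves the rest of the equation. So we may rotate $L_j$ to $L_0$. In the new variables $u=\psi/e_\sigma$ satisfies
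\begin{equation}\label{ueq}
\omega u_t+u_{xx}+\Bigl(\mu(t-x^2)+\frac{2d}x\Bigr)u_x+\Bigl(\frac{\mu d\,t}x+\frac{d(d-1)}{x^2}\Bigr)u=0,
\end{equation}
where $d=0$ or $d=\omega-2$. Let $t=t_0+1-s$, $0\le s\le1$, and put $M=1+|t_0|$, $x_0=C\sqrt M$. Writing $u$ in polar form and completing the square, we find that for $x\ge x_0$, wherever $u\neq0$,
$$
\omega|u|_s\le|u|_{xx}+v\,|u|_x+CM^2|u|,\qquad v=\mu(\re t-x^2)+\frac{2d}x\le-\frac78\mu x^2 .
$$
We use the barriers
$$
V_k=\exp\Bigl(\frac{\mu y^3}4+C_1M^2s\Bigr),\qquad y=\frac x{1+ksx},\qquad 0\le k\le k_0=\frac\mu{16\omega}.
$$
Since $y\le x$, $y_x=y^2/x^2$, $y_{xx}\le0$ and $y_s=-ky^2$, we have
$$
\frac{\omega\partial_sV_k-\partial_x^2V_k-v\,\partial_xV_k}{V_k}\ge\omega C_1M^2+\Bigl(\frac{3\mu^2}{32}-\frac{3\omega\mu k}4\Bigr)y^4-\frac{3\mu}2y\ge CM^2
$$
if $C_1$ is large. Let $m$ be the supremum of $|\psi|$ for $x\ge0$, $0\le s\le1$. Then $|u|\le m\,\ee^{CM^{3/2}}V_{k_0}$ for $s=0$ and for $x=x_0$, and $u=o(V_0)$ as $x\to\infty$. By the maximum principle, $|u|\le m\,\ee^{CM^{3/2}}V_{k_0}+\delta V_0$ for every $\delta>0$. At $s=1$ and $k=k_0$ we have $y\le1/k_0$. Hence
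$$
|u(x,t_0)|\le m\,\ee^{CM^2},\qquad x\ge x_0 .
$$
For a general $D$ the same argument, on a shorter interval in $s$, shows that $u$ is bounded for large $x$, locally uniformly in $t$. By the Cauchy estimates so is $u_t$. Now \eqref{ueq} gives $(x^{2d}\ee^{-\mu\theta}u_x)_x=O(x^{2d}\ee^{-\mu\theta})$. The function $x^{2d}\ee^{-\mu\theta}u_x$ has a limit at infinity, and this limit is zero because $u$ is bounded. Therefore $u_x=O(x^{-2})$, and $u$ converges locally uniformly in $t$. This proves (b).

\subsection{Continuation in \texorpdfstring{$t$}{t}}
Write $t=t_1+\iota s$, $\iota=\pm1$, and parametrize $\Gamma$ by the arc length $r$. In both cases $|\arg(-\iota\,x'(r)^{-2})|\le\pi/3$ on $\Gamma$, and $|\arg(-\iota x^4)|\le\pi/3$ outside a compact set. Hence, for a large constant $C$, the operator
$$
\mathcal L=-\iota\,\omega^{-1}\bigl(-\partial_x^2+\mu^2x^4/4\bigr)+C
$$
is defined by a closed coercive form on $\mathcal V=\{\psi\in H^1(\Gamma):x^2\psi\in L^2(\Gamma)\}$, with values in the sector of half-angle $5\pi/12$. It generates a semigroup which is holomorphic for $|\arg s|<\pi/12$, and $\|\ee^{-s\mathcal L}\|_{L^2\to\mathcal V}\le C|s|^{-1/2}$ for $|\arg s|\le\pi/24$, see \cite[Chapters VI, IX]{Kat}.

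Equation \eqref{schr} takes the form $\psi_s=-\mathcal L\psi+\mathcal B(s)\psi$. Here $\mathcal B$ is the multiplication by a polynomial in $s$ and $x$, which is bounded by $C(M^2+M|x|^2)$ with $M=1+|t_1|+|s|$. Consequently
$$
\|\mathcal B\,\ee^{-s\mathcal L}\|_{L^2\to L^2}\le C\bigl(M^2+M|s|^{-1/2}\bigr).
$$
The integral of the right-hand side against $\ee^{-C_1M^2|s|}\dd|s|$ is less than $1/2$ if $C_1$ is large. So the iterations of Duhamel's formula along the segment $[0,s]$ converge in $\mathcal V$. Their sum is holomorphic in the cone, and its norm is at most $C|s|^{-1/2}\ee^{CM^2|s|}\|\psi(\cdot,t_1)\|_{L^2}$. The given solution decays rapidly, so it satisfies Duhamel's formula for $0\le s\le s_0$ and coincides there with this sum. The sum solves \eqref{schr} in the weak sense and therefore in the classical one. Since $\mathcal V\subset L^\infty(\Gamma)$, statement (c) follows.\qed

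\end{document}
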